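# Locating the Manifold from the Labels in Continuous Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous index learning, a regression function on $\mathbb R^D$ factors through the nearest point projection onto an unknown $d$-dimensional manifold. We ask whether noisy scalar labels determine this manifold when the feature distribution says nothing about it. For a generic link function, we show that they do exactly when the manifold has no nonzero parallel normal field. Hypersurfaces are never determined, while generic manifolds of dimension and codimension at least two are. We then find the minimax rate, including logarithms, for locating a nondegenerate patch of smoothness $\beta\ge3$ in sup norm. It is $\log n/\sqrt n$ for surfaces and $(\log n/n)^{\beta/(2\beta+d-2)}$ for $d\ge3$. These rates are faster than those available from noisy observations of the patch itself, and they hold even if the features stay away from the manifold.

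## 1 Problem and approach

Under the supervised noisy manifold hypothesis of Kokot, Hemmady, Thiyageswaran and Meila (2026), the features $X\in\mathbb R^D$ lie near a $d$-dimensional manifold $\mathcal M$, and
$$\mathbb E[Y\mid X=x]=f(x)=g(\pi(x)).$$
Here $\pi$ is the nearest point projection onto $\mathcal M$ and $g$ is a link function. The hypothesis does not require the noise $X-\pi(X)$ to be centered, symmetric or small, so the features alone cannot locate $\mathcal M$. Their Local EGOP algorithm estimates $f$ and never needs to locate it.

We ask: **do the labels determine $\mathcal M$, and if so, how accurately?** A positive answer lets one replace each noisy feature $x$ by the clean point $\pi(x)$ without a model for the noise.

At first the answer appears to be no. The function $f$ is constant along each normal fiber, so it seems unable to single out a point on the fiber. On an annulus, for instance, every concentric circle explains the labels equally well.

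The annulus is special. Suppose that the fibers are known. Start anywhere and walk perpendicularly to them, around a loop of fibers. A walk that starts on $\mathcal M$ returns to its starting point. A walk that starts elsewhere generally returns to a different point of the same fiber, rotated by the holonomy of the normal bundle. Thus $\mathcal M$ can be recognized as the place where all such walks close.

This also suggests an estimator. Displacing the manifold tilts its fibers by the covariant derivative of the displacement, and the labels measure this tilt. We estimate the tilt and integrate it, which reduces the noise. The holonomy supplies the constant of integration.

Our main contributions are:

1. A necessary and sufficient condition for the labels to determine the manifold, and a proof that it holds generically when $d\ge2$ and $D-d\ge2$ (Theorem 1).
2. An estimator that uses one scalar label per observation and no knowledge of the feature density (Algorithm 1).
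3. Matching upper and lower bounds for estimating the manifold and the denoising map $\pi$ (Theorem 2).

## 2 Background and Related Work

Unsupervised manifold estimation relies on assumptions about the noise. Genovese et al. (2012a) obtain the rate $n^{-2/(2+d)}$, up to logarithms, for noise that is uniform on the normal fibers. For additive Gaussian noise the rates are logarithmic (Genovese et al., 2012b). Aizenbud and Sober (2021) obtain $n^{-\beta/(2\beta+d)}$ for $C^\beta$ manifolds when the features are uniform on a tube. Aamari and Levrard (2019) treat small centered noise. In our model the law of $X$ is unrelated to $\mathcal M$, and no unsupervised estimator is consistent.

Work on the supervised model has concentrated on prediction (Cloninger and Klock, 2021; Kokot et al., 2026). For curves, Wu and Maggioni (2024) also sketch the curve from means of response slices, using centered noise. The closest result is that of Wu and Maggioni (2026). With at least $d$ response coordinates and a link with Lipschitz differential, they estimate tangent spaces at the rate $n^{-2/(d+4)}$, up to logarithms. Their algorithm runs in polynomial time and their constants are polynomial in $D$; we claim neither property. At the same link smoothness, our first stage attains their exponent in sup norm from a single response coordinate, and it extends to every higher smoothness. Our main results concern the position of the manifold, which their guarantees do not address.

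Parallel manifolds, and the fact that they share their normal spaces, are classical (Berndt, Console and Olmos, 2016; Bishop, 1975, for curves). Hall and Yatchew (2007) showed that observing derivatives accelerates nonparametric regression. We also borrow minimum distance estimation over local averages (Nemirovski, 1985), Le Cam's one-step correction, and Sobolev's representation of a function by its gradient.

## 3 The Tilt Integration Algorithm

We estimate $\mathcal M$ one patch at a time. Put $k=D-d$, write $x=(\xi,z)\in\mathbb R^d\times\mathbb R^k$, and let $\mathcal M$ be the graph of $u:\mathbb R^d\to\mathbb R^k$. We regard the link $g$ as a function on $\mathbb R^d$. The features lie in a product of open balls $\Omega=U^+\times V$, and we estimate $u$ on an open ball $U\subset\mathbb R^d$. The graph need not meet $\Omega$.

**Fibers.** With $w=z-u(y)$, define
$$\Xi_u(y,z)=y-Du(y)^Tw,\qquad J_u(y,z)=\partial_y\Xi_u=I+Du^TDu-\sum_a w_a\nabla^2u_a .$$
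The point $(y,u(y))$ nearest to $x$ solves $\Xi_u(y,z)=\xi$, and $J_u$ is the Hessian in $y$ of half the squared distance. Fix $\beta\ge3$ and $L>1$, and put $\gamma=\beta-1$. Let $\Theta$ be the set of pairs $\theta=(u,g)$ with
$$\|u\|_{C^\beta}\le L,\qquad \|g\|_{C^\gamma}\le L,\qquad J_u\succeq L^{-1}I\ \text{ on }\mathbb R^d\times\overline V .\tag{1}$$
For integer $s$, $C^s$ in a norm means $C^{s-1,1}$. Under (1), the solution $y=y_u(x)$ is unique. The map $\Phi_u(y,z)=(\Xi_u(y,z),z)$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^d\times V$, and it sends $\{y\}\times V$ affinely into a normal fiber. We write
$$\pi_u=(y_u,\,u\circ y_u),\qquad f_\theta=g\circ y_u .$$

Put $m=J_u^{-1}\nabla g$, so that $\nabla f_\theta=(m,Du\,m)$ at $\Phi_u(y,z)$. Our regressors are
$$\varphi_\theta(y,z)=(1,\,wm^T)\in\mathbb R\times\mathbb R^{k\times d},\qquad \varphi_\theta\cdot(c,B)=c+w^TBm .$$

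**Transport.** For $e:U\to\mathbb R^k$, let $\mathcal D_ue$ be the $k\times d$ matrix with columns
$$\partial_je-\omega_je,\qquad \omega_j=(\partial_jDu)(I+Du^TDu)^{-1}Du^T .$$
This is the normal connection in graph coordinates (Appendix A.1). Let $T_u(y,s)$ be its parallel transport along the segment from $s$ to $y$. Define
$$K_ue(y)=\frac1{|U|}\int_UT_u(y,s)e(s)\,ds,\qquad G_u(y,s)B=\kappa(y,s)\,T_u(y,s)B(y-s),$$
$$\kappa(y,s)=\frac1{|U|}\int_0^1\mathbf 1\{y+(s-y)/\tau\in U\}\,\tau^{-d-1}d\tau .$$
We also write $G_u$ for the integral operator on $U$ with this kernel.

**Algorithm 1 (Tilt Integration).** Split the data into three parts, each of size $n$ for notational convenience. Set $h=(\log n/n)^{1/(2\gamma+d)}$.

1. *Pilot.* On the first part, choose $\hat\theta=(\hat u,\hat g)\in\Theta$ to minimize, within tolerance $nh^{d+\gamma}$,
$$\Delta(\theta)=\sup_E\Big|\sum_{X_i\in E}\big(Y_i-f_\theta(X_i)\big)\Big|.$$
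The supremum is over ellipsoids $E\subset\Omega$ of volume $h^d$.
2. *Coordinates.* For the other observations $X_i=(\xi_i,z_i)$, set $y_i=y_{\hat u}(X_i)$ and $\varphi_i=\varphi_{\hat\theta}(y_i,z_i)$. Discard those with $y_i\notin U$.
3. *Gram matrices.* Partition $U$ into the Voronoi cells of a maximal $h$-separated set. For $y$ in a cell $C$, use the second part to form $\hat\Gamma(y)=(n|C|)^{-1}\sum_{y_i\in C}\varphi_i\varphi_i^T$.
4. *Tilts.* On the third part, set $(c_i,B_i)=\hat\Gamma(y_i)^{-1}\varphi_i\,(Y_i-f_{\hat\theta}(X_i))$.
5. *Integration.* On a $1/n$-net of $U$, compute
$$Z(y)=\frac1n\sum_{i:\,|y_i-y|>h}G_{\hat u}(y,y_i)B_i .$$
Extend $Z$ to $U$ by its value at the nearest net point.
6. *Output.* Return the denoising map $\pi_{\hat u}$ and the graph of $\tilde u=\hat u+(I-K_{\hat u})^{-1}Z$, with values projected onto the ball of radius $L$. If an inverse does not exist, take $\tilde u=\hat u$.

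## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Assumptions and Notation

Let $\mathcal T_p$ and $\mathcal N_p$ be the tangent and normal spaces at $p\in\mathcal M$. A normal field $\eta$ is *parallel* if its derivative along $\mathcal M$ is everywhere tangent. Such a field has constant length. A nonzero one exists exactly when the holonomies of all loops at a base point have a common nonzero fixed vector. Write $\mathcal M_\eta=\{p+\eta(p):p\in\mathcal M\}$.

A projection $\pi$ is *regular* on an open set if it is a $C^1$ submersion whose fiber through $x$ agrees near $x$ with $x+\mathcal N_{\pi(x)}$. This holds within the reach of a $C^2$ manifold, and under (1). We call $f=g\circ\pi$ *segment-free* if $t\mapsto f(x+ta)$ is constant near $0$ only when $a\in\mathcal N_{\pi(x)}$.

For the rates, we observe independent pairs with $Y_i=f_\theta(X_i)+W_i$, where $W_i$ is standard Gaussian and independent of $X_i$. The density $\varrho$ of $X_i$ is unknown. It belongs to the class $\mathcal P$ of $L$-Lipschitz densities on $\Omega$ that are within a factor $L$ of the uniform density. We work near a pair $\theta_0=(u_0,g_0)$ satisfying:

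- **(A0)** The inequalities (1) hold with a positive margin, and $\Xi_{u_0}(\overline U\times\overline V)\subset U^+$.
- **(A1)** The function $f_{\theta_0}$ is segment-free on $\Omega$.
- **(A2)** For each $y\in\overline U$, the coordinates of $\varphi_{\theta_0}(y,\cdot)$ are linearly independent functions on $V$.
- **(A3)** The graph of $u_0$ has no nonzero parallel normal field over $U$.

Let $\Theta_\delta$ be the ball of radius $\delta$ about $\theta_0$ in $C^\beta\times C^\gamma$. We write $\|\cdot\|_U$ for the sup norm on $U$. Constants in $\lesssim$ may depend on $\beta,L,U,\Omega,\theta_0,\delta$, but not on $n$, $\theta$ or $\varrho$.

### 4.2 Identifiability via Holonomy

We first show that a segment-free function determines its fibers, and that this property is typical.

**Lemma 1 (Rigidity).** *Let $\pi,\pi'$ be regular projections from an open set $\Omega$ to $C^2$ manifolds $\mathcal M,\mathcal M'$ of dimension $d$, and let the fibers of $\pi$ be connected. If $f=g\circ\pi=g'\circ\pi'$ and $g\circ\pi$ is segment-free, then $\pi'=\pi+\eta\circ\pi$ for a parallel normal field $\eta$ on $\pi(\Omega)$.*

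**Lemma 2 (Generic Links).** *Let $\mathcal M$ and $g$ be smooth and $\pi$ regular on $\Omega$. For Lebesgue almost every polynomial $q$ on $\mathbb R^D$ of degree at most $2D$, the function $(g+q)\circ\pi$ is segment-free.*

The remaining ambiguity is also atypical.

**Lemma 3 (Generic Manifolds).** *Let $d,k\ge2$, let $u$ be smooth, and let $U$ be a ball. There are arbitrarily small smooth perturbations of $u$, supported in any given neighborhood of $\overline U$, whose graphs have no nonzero parallel normal field over $U$.*

Now let $\mathcal M$ be a smooth compact connected manifold without boundary, and let $\Omega$ be an open tube about it of radius less than its reach. Say that a compact connected $C^2$ manifold $\mathcal M'$ of dimension $d$, without boundary, *explains* $f$ if $\Omega$ lies within its reach and $f$ factors through its projection on $\Omega$.

**Theorem 1 (Identifiability).** *Let $g$ be smooth and $f=g\circ\pi$.*

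1. *If $\eta$ is a parallel normal field, then $\mathcal M_{t\eta}$ explains $f$ for all small $t$.*
2. *If $f$ is segment-free, every manifold explaining $f$ equals $\mathcal M_\eta$ for a parallel normal field $\eta$.*
3. *If $d\ge2$ and $D-d\ge2$, the embeddings with no nonzero parallel normal field are open and dense in the $C^\infty$ topology.*

*Thus, for a generic link, the labels determine $\mathcal M$ if and only if it has no nonzero parallel normal field.*

**Example 1 (Hypersurfaces and Spheres).** The unit normal of a compact hypersurface is parallel. So is the radial field of any manifold contained in a round sphere. Such manifolds are never determined. The circles, helical arcs and spheres in the synthetic experiments of Kokot et al. (2026) all carry parallel normal fields.

**Example 2 (Closed Curves).** The holonomy of a closed curve is a single element of $SO(D-1)$. When $D$ is even it has a fixed vector, so the curve is never determined. In $\mathbb R^3$, a closed curve of nonvanishing curvature is determined by a generic link exactly when its total torsion is not a multiple of $2\pi$.

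### 4.3 Taylor Expansion and Integration

The next lemma makes precise that the labels measure the covariant derivative of a displacement.

**Lemma 4 (Tilt Expansion).** *Let $\theta=(u,g)$ and $\theta'=(u',g')$ belong to $\Theta$. Put $e=u'-u$ and $\varepsilon=\|(g'-g,\,e,\,De)\|_U$. Define*
$$b=\big(g'-g-\nabla g^T(I+Du^TDu)^{-1}Du^Te,\ \ \mathcal D_ue\big).$$
*Then $\|b\|_U\lesssim\varepsilon$, and $b$ has Lipschitz constant $O(\varepsilon^{1-1/\gamma})$ on $U$. For $y\in U$, $z\in V$ and $x=\Phi_u(y,z)$, we have $|y_{u'}(x)-y|\lesssim\varepsilon$ and*
$$f_{\theta'}(x)-f_\theta(x)=\varphi_\theta(y,z)\cdot b(y)+O(\varepsilon^{2-1/\gamma}).$$

Under (A3), the covariant derivative determines the displacement.

**Lemma 5 (Integration).** *Assume (A3). For $(u,g)\in\Theta$ with $u$ close enough to $u_0$ in $C^2(U)$, the operator $I-K_u$ has a uniformly bounded inverse in sup norm. Moreover $|G_u(y,s)|\lesssim|y-s|^{1-d}$, and every $e\in C^1(\overline U;\mathbb R^k)$ satisfies*
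$$(I-K_u)e=G_u\mathcal D_ue .$$
*In particular, $\|b\|_U\asymp\varepsilon$ in Lemma 4 for such $u$.*

### 4.4 Convergence at the Minimax Rate

We begin with the first stage of the algorithm.

**Proposition 1 (Pilot).** *Assume (A0)–(A3), with $\delta$ small and $n$ large. Uniformly over $\Theta_\delta\times\mathcal P$, with probability $1-O(1/n)$,*
$$\|(\hat g-g,\ \hat u-u,\ D\hat u-Du)\|_U\lesssim h^\gamma .$$

The remaining stages improve the error in $u$ by a factor of $h$, up to a logarithm when $d=2$.

**Theorem 2 (Minimax Rates).** *Let $d\ge2$ and $\beta\ge3$, and assume (A0)–(A3). For every sufficiently small $\delta>0$, as $n\to\infty$,*
$$\inf_{\tilde u}\sup_{\Theta_\delta\times\mathcal P}\mathbb E\,\|\tilde u-u\|_U\asymp
\begin{cases}\log n/\sqrt n,&d=2,\\[2pt] (\log n/n)^{\beta/(2\beta+d-2)},&d\ge3,\end{cases}$$
*and*
$$\inf_{\tilde\pi}\sup_{\Theta_\delta\times\mathcal P}\mathbb E\sup_{x\in\Omega:\,y_u(x)\in U}|\tilde\pi(x)-\pi_u(x)|\asymp(\log n/n)^{(\beta-1)/(2\beta+d-2)} .$$
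*Algorithm 1 attains both rates, without using $\theta_0$, $\delta$ or $\varrho$.*

The first loss dominates the Hausdorff distance between the two patches. If one observed points $(y_i,u(y_i))$ with Gaussian noise added to the second coordinate, the optimal rate would be $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982). The labels do better, lowering the effective dimension from $d$ to $d-2$.

The assumptions of Theorem 2 hold for typical pairs, in every codimension at least two.

**Proposition 2 (Genericity).** *Let $d,k\ge2$, and let a smooth pair $\theta$ satisfy (A0) with $\overline U$ replaced by a point $y_*$. Then $\theta$ has arbitrarily small smooth perturbations that satisfy (A0)–(A3) for some ball $U$ centered at $y_*$.*

**Example 3 (Surfaces and the EGOP).** For $d=2$, condition (A2) says that the expected gradient outer product of $f$ along each fiber has rank two. Indeed, this rank is less than two exactly when $a\cdot m\equiv0$ for some $a\ne0$, which violates (A2). Conversely, suppose that $\nabla g\ne0$ and $c+w^TBm\equiv0$ with $(c,B)\neq0$. Expanding this rational identity at $w=0$ gives $c=0$ and $Bm|_{w=0}=0$. Hence $B=\alpha a^T$ has rank one, and $(\alpha\cdot w)(a\cdot m)\equiv0$ forces $a\cdot m\equiv0$.

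## 5 Discussion and Future Work

The manifold in the supervised noisy manifold hypothesis is usually a well-defined statistical target, although the standard test examples are exceptions. A single scalar label per observation is enough to remove the normal noise from the features. It locates a surface at the parametric rate up to one logarithm, and that logarithm is necessary.

Theorem 2 has three limitations. Condition (A2) excludes critical points of the link, where the labels do not respond to a tilt at first order, and we have not determined the rate there. We require $\beta\ge3$ in order to absorb the remainder in Lemma 4. Finally, the pilot is an exhaustive search, and we do not control how the constants depend on $D$. Replacing it by a recursive method such as Local EGOP learning is a natural next step.

## Appendix A. Proofs

### A.1 The Normal Connection

Put $Q=I+Du^TDu$, and let $P$ be the orthogonal projection onto the normal space at $(y,u(y))$. For $e\in\mathbb R^k$ and $t=Q^{-1}Du^Te$, the tangential part of $(0,e)$ is $(t,Du\,t)$. Hence
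$$e\mapsto\eta=P(0,e)=(0,e)-(t,Du\,t)$$
is an isomorphism onto the normal space. Differentiating and discarding tangent vectors gives
$$P\partial_j\eta=P\big(0,\ \partial_je-(\partial_jDu)t\big)=P(0,\ \partial_je-\omega_je).$$
Thus $\eta$ is parallel exactly when $\mathcal D_ue=0$, and $T_u$ preserves the Euclidean norms $|e|_y:=|P(0,e)|$.

### A.2 Identifiability via Holonomy

**Proof of Lemma 1.** Near $x$, the function $f$ is constant on $x+\mathcal N'_{\pi'(x)}$, where the prime refers to $\mathcal M'$. Segment-freeness gives $\mathcal N'_{\pi'(x)}\subset\mathcal N_{\pi(x)}$, and these spaces are equal because their dimensions agree. Thus $\pi'$ is constant on the connected fibers of the submersion $\pi$, so $\pi'=\psi\circ\pi$ with $\psi$ of class $C^1$.

For $p=\pi(x)$, both $x-p$ and $x-\psi(p)$ lie in $\mathcal N_p$. Therefore $\eta(p)=\psi(p)-p$ is normal. The differential of $\psi$ takes values in $\mathcal T'_{\psi(p)}=\mathcal T_p$, so $d\eta=d\psi-\mathrm{id}$ is tangent. ∎

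**Proof of Lemma 2.** The pairs $(x,a)$ with $x\in\Omega$, $|a|=1$ and $a\notin\mathcal N_{\pi(x)}$ form a manifold of dimension $2D-1$. Each defines a curve $c(t)=\pi(x+ta)$ with $c'(0)\ne0$. Let $F(x,a,q)\in\mathbb R^{2D}$ list the derivatives of orders $1,\dots,2D$ of $(g+q)\circ c$ at $0$.

The polynomial $\langle\,\cdot-c(0),c'(0)\rangle^j$ vanishes along $c$ to order exactly $j$. So $F$ is affine and surjective in $q$, and $F^{-1}(0)$ is a submanifold of codimension $2D$. Its dimension is one less than that of the space of polynomials, so its projection to that space has measure zero. Every $q$ outside this projection gives a segment-free function. ∎

**Proof of Lemma 3.** We first construct one example $u_*$. Choose $k-1$ disjoint closed balls in $U$, and let $u_*$ vanish outside them. In the $a$-th ball, let only the components $a$ and $a+1$ be nonzero. Near its center, taken as the origin, let these components be $(y_1^2-y_2^2,\ 2y_1y_2)$.

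At that center $\omega=0$, and on these two components
$$\partial_1\omega_2-\partial_2\omega_1=8\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
If $\mathcal D_{u_*}e=0$, equality of mixed partials forces $e_a=e_{a+1}=0$ at the center. Within this ball, these two components solve their own linear differential equation along each segment, so they vanish throughout the ball. The complement of the balls in $U$ is connected, and $e$ is constant there. That constant is therefore zero, and $e\equiv0$.

It follows that finitely many loops in $U$ with a common base point have holonomies with no common nonzero fixed vector. Let $H_i(t)$ be their holonomies for $(1-t)u+tu_*$. The coefficients $\omega_j$ are rational in $t$ with no real poles, so
$$t\mapsto\det\sum_i(H_i(t)-I)^T(H_i(t)-I)$$
is real analytic on $\mathbb R$. It is nonzero at $t=1$, hence at all sufficiently small $t\ne0$. Take $u+t\chi(u_*-u)$, where $\chi$ is a cutoff equal to one on $U$. ∎

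**Proof of Theorem 1.** For (1), the map $p\mapsto p+t\eta(p)$ is an embedding for small $t$. It preserves tangent spaces because $d\eta$ is tangent. The reach is lower semicontinuous under $C^2$ perturbations (Federer, 1959, Theorem 4.19). So for small $t$ and $x\in\Omega$, the point $\pi(x)+t\eta(\pi(x))$ is the foot of a normal from $x$ that is shorter than the reach of $\mathcal M_{t\eta}$. It is therefore the nearest point, and $f$ factors through it.

For (2), Lemma 1 gives a parallel field $\eta$ with $\mathcal M_\eta=\pi'(\Omega)$. This set is compact, and it is open in $\mathcal M'$ because $\pi'$ is a submersion. By connectedness it equals $\mathcal M'$.

For (3), density follows by applying Lemma 3 in one graph patch. The absence of parallel fields is witnessed by finitely many loops, whose holonomies vary continuously with the embedding. This gives openness. The final assertion combines (1), (2) and Lemma 2. ∎

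**Proof of Proposition 2.** After multiplication by $\det J_u$, the coordinates of $\varphi_\theta(y_*,\cdot)$ are polynomials in $w$. Their coefficients are polynomials in $(Du,\nabla^2u,\nabla g)(y_*)$. Linear dependence is thus an algebraic condition on these derivatives.

This condition does not hold identically. Take $Du=0$, $\nabla g=(1,\dots,1)$, $\nabla^2u_1=\operatorname{diag}(s_1,\dots,s_d)$ with distinct $s_j$, and $\nabla^2u_a=0$ for $a\ge2$. The coordinates are then $1$ and $w_a/(1-s_jw_1)$, which are independent.

A small perturbation therefore gives independence at $y_*$. By continuity, (A0) and (A2) hold on a small ball $U$, and they persist under further small perturbations. Lemma 3 now gives (A3). Lemma 2 then gives (A1) by changing only $g$; we cut off the polynomial outside the bounded set $\pi_u(\Omega)$. ∎

### A.3 Taylor Expansion and Integration

**Proof of Lemma 4.** The function $\zeta=(g'-g,e,De)$ has bounded $C^\gamma$ norm. The interpolation inequality on the ball $U$ gives
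$$\|D\zeta\|_U\lesssim\varepsilon^{1-1/\gamma}.\tag{2}$$
The vector $b$ is linear in $\zeta$, with coefficients that are bounded and Lipschitz because $\beta\ge3$. This proves both claims about $b$.

Fix $z$ and write $y'=y_{u'}(x)$, so that $\Xi_{u'}(y')=\Xi_u(y)$. Direct expansion gives
$$\Xi_u(y)-\Xi_{u'}(y)=De^Tw-Du^Te-De^Te .\tag{3}$$
By (1), the map $\Xi_{u'}$ is strongly monotone. Hence, for every $y\in\mathbb R^d$,
$$|y'-y|\lesssim|e(y)|+|De(y)| .\tag{4}$$

Now let $y\in U$. The functions $J_{u'}$ and $\nabla g'$ are Lipschitz. By (2), their values at $y$ differ from those of $J_u$ and $\nabla g$ by $O(\varepsilon^{1-1/\gamma})$. Taylor's formula therefore gives
$$y'-y=J_u^{-1}(De^Tw-Du^Te)+O(\varepsilon^{2-1/\gamma}),$$
$$g'(y')-g(y)=(g'-g)(y)+\nabla g(y)\cdot(y'-y)+O(\varepsilon^{2-1/\gamma}).$$
With $t=Q^{-1}Du^Te$, we have $Du^Te=J_ut+\sum_aw_a\nabla^2u_a\,t$. Consequently
$$J_u^{-1}(De^Tw-Du^Te)=-t+J_u^{-1}(\mathcal D_ue)^Tw .$$
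Substituting this and using the symmetry of $J_u$ proves the expansion. ∎

**Proof of Lemma 5.** Fix $y,y'\in U$, and put $s_\tau=y+\tau(y'-y)$. Differentiating $T_u(y,s_\tau)e(s_\tau)$ in $\tau$ and integrating gives
$$e(y)-T_u(y,y')e(y')=\int_0^1T_u(y,s_\tau)\,\mathcal D_ue(s_\tau)\,(y-y')\,d\tau .$$
Average over $y'\in U$ and substitute $s=s_\tau$. Since $y-y'=(y-s)/\tau$ and $dy'=\tau^{-d}ds$, we obtain $(I-K_u)e=G_u\mathcal D_ue$. The indicator in $\kappa$ forces $\tau\ge|y-s|/\operatorname{diam}U$. Thus $\kappa\lesssim|y-s|^{-d}$, which gives the bound on $G_u$.

The operator $K_{u_0}$ has a continuous kernel, so it is compact on the space of bounded measurable functions on $\overline U$. Suppose that $K_{u_0}e=e$. Then $e$ is continuous, and we may choose $y$ maximizing $|e(y)|_y$. The vector $e(y)$ is an average of the vectors $T_{u_0}(y,s)e(s)$, none of which is longer than $e(y)$. By strict convexity they all equal $e(y)$.

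It follows that every point is a maximizer. Hence $e$ is parallel along every segment, and $e=0$ by (A3). By the Fredholm alternative, $I-K_{u_0}$ is invertible. Grönwall's inequality gives $\|K_u-K_{u_0}\|\lesssim\|u-u_0\|_{C^2(U)}$, so the inverse remains uniformly bounded nearby.

Finally, the kernel bound is integrable, so $\|e\|_U\lesssim\|\mathcal D_ue\|_U\le\|b\|_U$. The definitions of $\mathcal D_u$ and $b$ then bound $De$ and $g'-g$ by a multiple of $\|b\|_U$ as well. ∎

### A.4 The Pilot

**Proof of Proposition 1.** Recall that $\log n=nh^{2\gamma+d}$, and put $F=f_{\hat\theta}-f_\theta$.

*Step 1: control on ellipsoids.* Ellipsoids form a Vapnik–Chervonenkis class, and $nh^d/\log n\to\infty$. By the relative deviation inequalities for such classes, with probability $1-O(1/n)$ every ellipsoid $E\subset\Omega$ of volume $h^d$ contains $\asymp nh^d$ of the features.

Given the features, these ellipsoids select only polynomially many subsets of the sample. A Gaussian union bound therefore gives, with probability $1-O(1/n)$,
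$$\Delta(\theta)\lesssim\sqrt{nh^d\log n}=nh^{d+\gamma}.$$
On these events $\Delta(\hat\theta)$ obeys the same bound, so $|\sum_{X_i\in E}F(X_i)|\lesssim nh^{d+\gamma}$ for every such $E$. We conclude:

$(\ast)$ *If $F\ge t$ or $F\le-t$ throughout an ellipsoid in $\Omega$ of volume at least $h^d$, then $t\lesssim h^\gamma$.*

The rest of the proof is deterministic.

*Step 2: localization.* The functions $f_\theta$, $\theta\in\Theta$, are uniformly Lipschitz. So $F$ has constant sign, and modulus at least $\|F\|_\Omega/2$, on a ball in $\Omega$ of radius $\gtrsim\|F\|_\Omega$. By $(\ast)$, $\|F\|_\Omega\to0$ uniformly. Hence
$$\|f_{\hat\theta}-f_{\theta_0}\|_\Omega\le C\delta+o(1),$$
with $C$ independent of $\delta$.

We claim that if $\theta_j\in\Theta$ and $f_{\theta_j}\to f_{\theta_0}$ uniformly on $\Omega$, then $\theta_j\to\theta_0$ in $C^2(U)\times C^1(U)$. By Arzelà–Ascoli, every subsequence has a further subsequence converging locally in $C^2\times C^1$ to some $\theta_\infty\in\Theta$. This limit satisfies $f_{\theta_\infty}=f_{\theta_0}$ on $\Omega$.

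The fibers in $\Omega$ are convex, so (A1) and Lemma 1 show that the two projections differ by a parallel normal field. By (A0), this field is defined over all of $U$, and by (A3) it vanishes there. Thus $\theta_\infty=\theta_0$ on $U$, which proves the claim.

For $\delta$ small and $n$ large, both $\theta$ and $\hat\theta$ are therefore as close to $\theta_0$ in $C^2(U)\times C^1(U)$ as we wish. In particular, Lemma 5 applies to both, and $\Phi_u$ and $\Phi_{\hat u}$ map $U\times V$ into $\Omega$. By (A2) and compactness, both pairs also satisfy
$$\int_V\varphi(y,z)\varphi(y,z)^T\,dz\succeq c_0I\qquad(y\in\overline U)\tag{5}$$
for a constant $c_0>0$.

*Step 3: the rate.* Apply Lemma 4 with $\theta'=\hat\theta$. By Step 2, $\varepsilon$ is small, and we may assume it is positive. Lemma 5 and (5) provide $y_*\in\overline U$ and $z_*\in V$ with
$$|\varphi_\theta(y_*,z_*)\cdot b(y_*)|\gtrsim\varepsilon .$$
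The function $\varphi_\theta$ is Lipschitz, $\|b\|_U\lesssim\varepsilon$, and $b$ has Lipschitz constant $O(\varepsilon^{1-1/\gamma})$. So the same lower bound holds, with constant sign, on a product of balls
$$\mathrm B(y_1,r)\times\mathrm B(z_1,c)\subset U\times V,\qquad r=c\,\varepsilon^{1/\gamma},$$
where $c>0$ is a small constant. The remainder $O(\varepsilon^{2-1/\gamma})$ is a small multiple of $\varepsilon$. Hence $F$ has constant sign and $|F|\gtrsim\varepsilon$ on the image of this product under $\Phi_u$.

Since $y_u$ is Lipschitz, that image contains
$$\{\Phi_u(y_1,z)+(\xi',0):\ z\in\mathrm B(z_1,c),\ |\xi'|<r/C\}.$$
This is a volume-preserving affine image of a product of balls, so it contains an ellipsoid of volume $\gtrsim\varepsilon^{d/\gamma}$. If this volume is less than $h^d$, then $\varepsilon\lesssim h^\gamma$. Otherwise $(\ast)$ gives the same conclusion. ∎

### A.5 Minimax Rates

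**Proof of Theorem 2, upper bounds.** Both losses are bounded, so events of probability $O(1/n)$ are negligible. Condition on the first part of the sample, on the event of Proposition 1. By (4) and that proposition,
$$|\pi_{\hat u}(x)-\pi_u(x)|\lesssim h^\gamma\qquad\text{whenever }y_u(x)\in U .$$
This is the claimed denoising rate.

*Residuals.* Apply Lemma 4 with base point $\hat\theta$ and second pair $\theta$. Then $e=u-\hat u$ and $\|b\|_U\lesssim h^\gamma$. Since $\gamma\ge2$, the remainder is $O(h^{2\gamma-1})=O(h^\beta)$. For the retained observations,
$$Y_i-f_{\hat\theta}(X_i)=\varphi_i\cdot b(y_i)+O(h^\beta)+W_i .\tag{6}$$

*Gram matrices.* On $U\times V$, the pair $(y_i,z_i)$ has density $\nu=(\varrho\circ\Phi_{\hat u})\det J_{\hat u}$. This density is Lipschitz and is bounded above and below. By (5), the matrix
$$\Gamma(y)=\int_V\varphi_{\hat\theta}\,\varphi_{\hat\theta}^T\,\nu\,dz$$
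is uniformly positive definite, and it is Lipschitz in $y$. Each cell has diameter at most $2h$ and volume $\asymp h^d$. Bernstein's inequality and a union bound give, with probability $1-O(1/n)$,
$$\|\hat\Gamma-\Gamma\|_U\lesssim h+\sqrt{\log n/(nh^d)}\lesssim h .$$
Condition also on the second part of the sample, on this event. Then $\hat\Gamma^{-1}\Gamma b=b+O(h^\beta)$ uniformly on $U$.

*Bias.* By (6), at each net point $y$,
$$\mathbb EZ(y)=\int_{U\cap\{|s-y|>h\}}G_{\hat u}(y,s)\big(\mathcal D_{\hat u}e(s)+O(h^\beta)\big)\,ds .$$
The omitted ball would contribute at most
$$Ch^\gamma\int_{|s|\le h}|s|^{1-d}\,ds\lesssim h^\beta .$$
Lemma 5 therefore gives $\mathbb EZ(y)=(I-K_{\hat u})e(y)+O(h^\beta)$.

*Fluctuations.* The $i$-th summand of $nZ(y)$ is bounded by
$$C(1+|W_i|)\,|y_i-y|^{1-d}\,\mathbf 1\{y_i\in U,\ |y_i-y|>h\}.$$
It thus satisfies Bernstein's moment condition with scale $O(h^{1-d})$ and variance factor $O(v_h)$, where
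$$v_h=\int_{h<|s|\le\operatorname{diam}U}|s|^{2-2d}\,ds\asymp\begin{cases}\log n,&d=2,\\ h^{2-d},&d\ge3.\end{cases}$$
The net has $O(n^d)$ points. With probability $1-O(1/n)$, at all of them,
$$|Z-\mathbb EZ|\lesssim\sqrt{v_h\log n/n}+h^{1-d}\log n/n .$$
The second term equals $h^{2\gamma+1}\le h^\beta$. The first is of order $\log n/\sqrt n$ if $d=2$, and of order $h^\beta$ if $d\ge3$.

*Conclusion.* The coefficients $\omega_j$ of $\hat u$ are Lipschitz, so $(I-K_{\hat u})e$ is Lipschitz. Extending $Z$ from the net therefore costs $O(1/n)$. Applying the bounded inverse of $I-K_{\hat u}$ gives
$$\|\tilde u-u\|_U\lesssim h^\beta+\sqrt{v_h\log n/n}.$$
Since $h^\beta=(\log n/n)^{\beta/(2\beta+d-2)}$, this is the claimed rate. ∎

**Proof of Theorem 2, lower bounds.** Take $\varrho$ uniform and $g=g_0$. We perturb the first component of $u_0$ by functions $e_1,\dots,e_N$ with disjoint supports in $U$, and call the resulting maps $u^{(1)},\dots,u^{(N)}$. These perturbations do not change the set $\{x:y_u(x)\in U\}$.

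By (4) and the change of variables $x=\Phi_{u_0}(y,z)$, the Kullback–Leibler divergence of the $\ell$-th experiment from the unperturbed one is at most
$$Cn\int\big(e_\ell^2+|\nabla e_\ell|^2\big)\,dy .\tag{7}$$
We use the following consequence of Tsybakov (2009, Theorem 2.5). If the hypotheses are pairwise $2r$-separated in the loss, and all these divergences are at most $(\log N)/10$, then the minimax risk is $\gtrsim r$. Fix a smooth function $\chi$ supported in the unit ball and equal to one on the ball of radius $1/2$.

*One scale.* Take $e_\ell=c\,h^\beta\chi((y-a_\ell)/h)$, with $N\asymp h^{-d}$ centers $a_\ell$ at mutual distance at least $3h$. For a small constant $c$, these pairs lie in $\Theta_\delta$. The quantity (7) is
$$O(c^2nh^{2\gamma+d})=O(c^2\log n),$$
which is at most $(\log N)/10$ for small $c$. The graphs are $ch^\beta$-separated in sup norm. This proves the first lower bound for $d\ge3$.

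For the denoising map, choose $y$ with $|\nabla e_\ell(y)|\asymp h^\gamma$. Choose $z\in V$ so that the first coordinate of $w=z-u_0(y)$ has modulus at least half the radius of $V$, and put $x=\Phi_{u_0}(y,z)$. The right side of (3) then has norm $\gtrsim h^\gamma$. Since $\Xi_{u^{(\ell)}}$ is Lipschitz, $|y_{u^{(\ell)}}(x)-y|\gtrsim h^\gamma$. Every other hypothesis has $y_u(x)=y$. The projections are thus separated by a multiple of $h^\gamma$, which proves the second lower bound for all $d\ge2$.

*Many scales, for $d=2$.* Let $\mathcal J$ be the set of integers $j$ with $n^{1/(8\beta)}\le2^j\le n^{1/(4\beta)}$, so that $|\mathcal J|\asymp\log n$. Take
$$e_\ell(y)=\frac c{\sqrt n}\sum_{j\in\mathcal J}\chi\big(2^j(y-a_\ell)\big).$$
There is room in $U$ for $N\asymp n^{1/(4\beta)}$ disjoint supports. Also $\|e_\ell\|_{C^\beta}\lesssim n^{-1/4}$, so these pairs lie in $\Theta_\delta$ for large $n$.

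The gradients of the summands are supported on essentially disjoint annuli, and in dimension two they all have the same $L^2$ norm. The sum itself has bounded $L^2$ norm. Thus (7) is $O(c^2|\mathcal J|)$, which is at most $(\log N)/10$ for small $c$. Finally,
$$e_\ell(a_\ell)=c\,|\mathcal J|/\sqrt n\asymp\log n/\sqrt n ,$$
while every other perturbation vanishes at $a_\ell$. This is the required separation. ∎
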